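# The Best Guarantee for Denoising Square Matrices of Fixed Rank in White Noise is $2r$, or $r$ When the Fisher Information is Infinite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gavish and Donoho showed that hard thresholding of singular values at $4/\sqrt3$ recovers an $n\times n$ matrix $X$ of fixed rank $r$, in white noise of level $1/\sqrt n$, with asymptotic mean squared error at most $3r$ and at most $\sqrt3\,\|X\|_*$. We ask how far any estimator can improve these guarantees. The noise law is known and has a finite fourth moment. The signal has bounded singular values and arbitrary singular vectors. Let $I$ be the Fisher information of the noise, scaled to unit variance. The best rank guarantee is $2r$ whenever $I$ is finite, however large, and $r$ when $I$ is infinite. The best nuclear norm constant is $\sqrt{32/(27I)}$ when $I\le3/2$ and $1/2$ when $I=\infty$. For the remaining values of $I$ we determine it within a factor $1.62$.

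## I. Introduction

Consider an unknown $n\times n$ matrix $X$ of small rank $r$, observed as
$$Y=X+Z/\sqrt n .$$
The entries of $Z$ are independent, with a common law $F$ of mean zero, variance one and finite fourth moment.

Gavish and Donoho [1] compared denoisers by their guarantees on the asymptotic mean squared error (AMSE). Truncated SVD guarantees $5r$, and the best hard threshold guarantees $3r$. The best singular value shrinker [2], [3] has AMSE $\sum_kM(x_k)$, where the $x_k$ are the singular values of $X$ and
$$M(x)=\begin{cases}x^2,&x\le1,\\ 2-x^{-2},&x\ge1.\end{cases}$$
It therefore guarantees $2r$.

Section VI of [1] extends these results to non-Gaussian noise by drawing the singular vectors at random. The accompanying simulations use Gaussian, Bernoulli, uniform and Student $t_6$ noise.

In non-Gaussian noise, shrinkage need not be the best method. A suitable entrywise transformation of $Y$ reduces the effective noise variance from $1$ to $1/I$, where $I$ is the Fisher information of $F$ [5]–[9]. Those results assume that the signal is spread over many rows and columns. The main framework of [1] allows any singular vectors.

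### A. Questions

Suppose that the singular vectors are arbitrary and the denoiser may be any function of $Y$.

- *Question 1.* Can knowledge of $F$ improve the guarantee $2r$? Is $2r/I$ attainable?
- *Question 2.* Optimal hard thresholding guarantees $\sqrt3\,\|X\|_*$. What is the best possible constant?
- *Question 3.* When is the full gain from the Fisher information available without an incoherence assumption?

### B. Answers

- *Answer 1.* If $I<\infty$, the guarantee $2r$ cannot be improved. If $I=\infty$, it can be improved to $r$ and no further (Theorem 1).
- *Answer 2.* The constant is $\sqrt{32/(27I)}$ if $I\le3/2$, and $1/2$ if $I=\infty$. It is never below $1/2$ (Theorem 2).
- *Answer 3.* For finite $I$, the full gain is available when $I(I-1)\|X\|_{op}^2\le1$ (Theorem 3).

Table I gives the exact answers for all four laws simulated in [1].

**Table I.** Best guarantees over all denoisers.

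| Noise | $I$ | In terms of rank | In terms of nuclear norm |
|---|---|---|---|
| Gaussian | $1$ | $2r$ | $\sqrt{32/27}\,\lVert X\rVert_*$ |
| Student $t_6$ | $7/6$ | $2r$ | $(8/\sqrt{63})\,\lVert X\rVert_*$ |
| Uniform | $\infty$ | $r$ | $\frac12\lVert X\rVert_*$ |
| Bernoulli | $\infty$ | $r$ | $\frac12\lVert X\rVert_*$ |

## II. Preliminaries and setting

A prime on a matrix denotes its transpose. An unmarked norm is the operator or Euclidean norm, and a scalar added to a matrix stands for a multiple of the identity. For the model $Y=X+\sigma Z$, multiply rank guarantees by $n\sigma^2$ and nuclear norm constants by $\sqrt n\,\sigma$.

### A. Fisher information

In scalar formulas, $Z$ has law $F$. Put
$$I=\sup_{\psi}\frac{(\mathbb E\psi'(Z))^2}{\mathbb E\psi(Z)^2},$$
over smooth compactly supported $\psi$ with nonzero denominator. By [12, Ch. 4], $I$ is finite exactly when $F$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and $I$ then equals this integral. In that case $p=\sqrt f$ is locally absolutely continuous and $\int p'^2=I/4$. Always $I\ge1$.

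Call a smooth function $g$ *admissible* if $g,g',g''$ are bounded and
$$\mathbb Eg(Z)=0,\qquad \mathbb Eg'(Z)=1,\qquad \nu:=\mathbb Eg(Z)^2>0 .$$
By Cauchy–Schwarz, $\nu\ge1/I$. Centering and rescaling $a\tanh(z/a)$, with $a$ large, gives $\nu$ arbitrarily close to $1$. Doing the same with the functions $\psi$ gives $\nu$ arbitrarily close to $1/I$. If this produces $\nu=0$, take a convex combination with the first choice.

### B. Asymptotic framework and problem statement

Let $\mathcal X_n(r,K)$ be the set of $n\times n$ matrices with rank at most $r$ and operator norm at most $K$. A *denoiser* is a sequence of measurable maps $\hat X$, which may depend on $F$. It *guarantees* a function $b(X)$ if, for all fixed $r$ and $K$,
$$\limsup_{n\to\infty}\ \sup_{X\in\mathcal X_n(r,K)}\Big(\mathbb E\|\hat X(Y)-X\|_F^2-b(X)\Big)\le0 .$$
For a set $\mathcal S$ of matrices, the minimax risk is
$$\mathcal R(\mathcal S)=\inf_{\hat X}\sup_{X\in\mathcal S}\mathbb E\|\hat X(Y)-X\|_F^2 .$$
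The assumptions on $F$ in Section I are in force throughout.

## III. Results

### A. Minimaxity over matrices of bounded rank

**Theorem 1. The best rank guarantee.** Let $c_F=2$ if $I<\infty$, and $c_F=1$ if $I=\infty$. Some denoiser guarantees $c_F\operatorname{rank}(X)$. Conversely, for every $r$,
$$\lim_{K\to\infty}\liminf_{n\to\infty}\mathcal R\big(\mathcal X_n(r,K)\big)= c_F\,r .$$

The denoiser needs neither $r$ nor $K$, while the lower bound allows both to be known.

### B. Minimaxity in terms of the nuclear norm

Let $C(F)$ be the infimum of all $c$ such that some denoiser guarantees $c\|X\|_*$. Put $\kappa=\sqrt{32/27}$.

**Theorem 2. The best nuclear norm constant.**

1. If $I\le3/2$, then $C(F)=\kappa/\sqrt I$.
2. If $I=\infty$, then $C(F)=1/2$.
3. In all cases, with $\alpha=\kappa/\sqrt I$,
$$\max\{\tfrac12,\alpha\}\le C(F)\le\tfrac12\big(\alpha+\sqrt{1+\alpha^2}\big).$$

The ratio of the bounds in part 3 is at most $(1+\sqrt5)/2$. Part 1 covers the logistic law, for which $I=\pi^2/9$. It also covers every Student law with $d>4$ degrees of freedom, for which $I=1+6/((d-2)(d+3))$.

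Table III of [1] lists the constant $1$ for the optimal shrinker. That entry needs correcting: $M(x)/x$ has maximum $\kappa\approx1.089$, at $x^2=3/2$. By part 1, no denoiser attains $1$ in Gaussian noise.

### C. Minimaxity at given singular values

For $\mathbf x=(x_1,\dots,x_r)$ with $x_1\ge\dots\ge x_r>0$, let $\mathcal N_n(\mathbf x,\eta)$ be the set of rank-$r$ matrices whose nonzero singular values are within $\eta$ of $\mathbf x$.

**Theorem 3. The Fisher information gain without incoherence.** Let $I<\infty$. For every $\eta>0$,
$$\liminf_{n\to\infty}\mathcal R\big(\mathcal N_n(\mathbf x,\eta)\big)\ge\frac1I\sum_kM(\sqrt I\,x_k).\tag{1}$$
If $I(I-1)x_1^2\le1$, then $\lim_{\eta\to0}\limsup_n\mathcal R(\mathcal N_n(\mathbf x,\eta))$ equals the right side of (1).

When $I<2$, this range extends beyond the detection threshold $x_1=1/\sqrt I$. When $I\ge2$, the zero denoiser suffices on it.

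## IV. Discussion

### A. The constants $2$ and $1$

The hard signals for Theorem 1 have the form
$$X=\begin{pmatrix}\ell\,\mathrm{Id}_r&B\\ C&CB/\ell\end{pmatrix},\qquad \ell\text{ large}.\tag{2}$$
This matrix has rank $r$. Each of the roughly $2nr$ entries of $B$ and $C$ is observed once directly. For a single observation of a location parameter, the minimax risk is the noise variance, whatever the Fisher information. The lower right block supplies further information of order $I/\ell^2$ about each entry, which is negligible for large $\ell$ when $I<\infty$.

When $I=\infty$, that block can be recovered with vanishing error. What remains unknown lies in a few rows and a few columns, and the ranks of these two parts add up to at most $r$. This leaves $nr$ parameters.

### B. Relation to earlier work

For Gaussian noise, Donoho and Gavish [4] proved the lower bound $2r$ over all estimators, with unrestricted singular values. The rank-one Gaussian case of (1) follows from known Bayes risk formulas [11].

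The role of $I$ for spread-out signals was established by Lesieur, Krzakala and Zdeborová [5], Krzakala, Xu and Zdeborová [6], and Perry, Wein, Bandeira and Moitra [7]. Our proof of (1) adapts the channel universality of [5], [6] to noise with no smoothness beyond $I<\infty$.

The closest minimax result is by Montanari, Ruan and Yan [8]. They treat operator norm loss, smooth densities, and signals whose rows and columns have vanishing norm. Feldman [9] allows very general transformations and noise laws, but requires the entries of $\sqrt nX$ to vanish uniformly. Yun and Dudeja [10] treat rotationally invariant signals of high rank. These settings exclude the signals (2).

Several tools below are borrowed. The scalar bound (4) goes back to Girshick and Savage [13]. Lemma 5 uses an energy increment argument of the kind found in weak regularity lemmas [14]. The matrix $\mathbf L(s)$ in Lemma 6 is a form of the Bethe Hessian [15], and Lemma 7 uses the Efron–Morris estimator [16].

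## V. Proofs

For upper bounds we fix $r,K,\varepsilon$ and an arbitrary sequence $X\in\mathcal X_n(r,K)$. We construct a randomized rule, depending on $F,r,K,\varepsilon$, with loss at most $b(X)+\varepsilon+o_P(1)$.

This suffices. Projecting onto the Frobenius ball of radius $K\sqrt r$ makes the loss bounded, so the estimate holds in expectation, uniformly in $X$. Averaging over the randomization does not increase the risk. Finally, let $r,K,1/\varepsilon$ grow sufficiently slowly with $n$.

For lower bounds we use priors with $\mathbb E\|X\|_F^4$ bounded. If such a prior gives probability $1-o(1)$ to a set $\mathcal S$ inside a fixed Frobenius ball, the same projection shows that $\mathcal R(\mathcal S)$ is at least the Bayes risk minus $o(1)$.

We write $\approx$ when the norm of a difference tends to zero in probability. For a matrix $A$, its *dilation* is $\mathbf A=\begin{pmatrix}0&A\\A'&0\end{pmatrix}$. For $z\notin[-2,2]$, let $s(z)$ be the root of $s+1/s=z$ with $|s|>1$.

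**Lemma 1. Random matrix facts.** Let $\xi$ be $n\times n$, with i.i.d. centered entries of variance $\sigma^2$ and finite fourth moment.

- (a) $\|\xi\|/\sqrt n\approx2\sigma$.
- (b) $\max_i|n^{-1}\sum_j\xi_{ij}^2-\sigma^2|\approx0$.
- (c) If $\epsilon_n\to0$, the largest norm of a submatrix of $\xi/\sqrt n$ with at most $\epsilon_nn$ rows and at most $\epsilon_nn$ columns is $o_P(1)$.
- (d) Suppose the entries are bounded or Gaussian, and $\sigma=1$. Obtain $W$ from $\xi/\sqrt n$ by deleting at most $\log n$ prescribed rows and columns. Let $P$ be an orthogonal projection of rank $O(\log n)$, independent of $W$. Then, uniformly on compact subsets of $\mathbb C\setminus[-2,2]$,
$$P(z-\mathbf W)^{-1}P\approx P/s(z).\tag{3}$$

*Proof.* Part (a) is [17], and (b) is [18, Lemma 2].

For (c), split each entry into a bounded centered part and a centered remainder of arbitrarily small variance. Part (a) controls the remainder. For the bounded part, apply Hoeffding's inequality on $1/4$-nets of the unit spheres of all coordinate subspaces of dimension at most $\epsilon_nn$. Together these nets have $e^{o(n)}$ points.

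Part (d) is the global case of the isotropic law [19]. For fixed $z$ in the open first quadrant and any two deterministic unit vectors, that law bounds the error by $n^{-1/3}$ with probability at least $1-1/n$, for large $n$. A union bound over a basis gives (3) at such $z$. Part (a) and Vitali's theorem extend it to compact sets. ∎

### A. Lower bounds

**Lemma 2. Localized signals.** The limit in Theorem 1 is at least $c_Fr$, and $C(F)\ge1/2$.

*Proof.* Let $\theta$ be uniform on $[-a,a]$, and let $\rho(a)$ be the Bayes risk for estimating $\theta$ from $\theta+Z$. Reveal whether $|Z|\le h$. If so, and if $|\theta+Z|\le a-h$, the posterior law of $Z$ is $F$ conditioned on $[-h,h]$. Hence
$$\rho(a)\ge(1-2h/a)\,\mathbb P(|Z|\le h)\operatorname{Var}\big(Z\,\big|\,|Z|\le h\big).\tag{4}$$
Thus $\rho(a)\to1$ as $a\to\infty$.

Fill $r$ rows of $X$ with independent copies of $\theta/\sqrt n$, and set the other rows to zero. Then $\|X\|\le a\sqrt r$, and the Bayes risk is $r\rho(a)$. This gives the lower bound $r$ for every $F$.

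Now let $I<\infty$. Use (2), with the entries of $B$ and $C$ independent copies of $\theta/\sqrt n$. Then $\|X\|\le\ell+a\sqrt r+a^2r/\ell$. To estimate one parameter $\theta$, reveal all the others. The relevant data reduce to
$$\theta+Z_0\quad\text{and}\quad c_i\theta+Z_i\quad(1\le i\le n-r),$$
where the $c_i$ are known and $|c_i\theta|\le a^2/(\ell\sqrt n)$.

We have $\int(p(z-h)-p(z))^2dz\le Ih^2/4$, and squared Hellinger distance is subadditive over products. So the last $n-r$ observations are within total variation $\sqrt I\,a^2/(2\ell)$ of pure noise. An estimate of $\theta$ may be confined to $[-a,a]$, where its loss is at most $4a^2$. Its Bayes risk is therefore at least $\rho(a)-2\sqrt I\,a^4/\ell$. Summing over the entries of $B$ and $C$, the Bayes risk for $X$ is at least
$$\frac{2r(n-r)}n\Big(\rho(a)-\frac{2\sqrt I\,a^4}{\ell}\Big).$$
Let $n$, then $\ell$, then $a$ tend to infinity.

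For the last claim, fill one row of $\sqrt nX$ with independent samples from $F$ itself, and set the rest to zero. Then $\|X\|_*\approx1$. Signal and noise in that row are exchangeable, so the posterior mean there is $Y/2$. The Bayes risk is exactly $1/2$. ∎

Write $\operatorname{MI}$ for mutual information. Expansions of the following kind are classical [20]. We need uniformity in the input law.

**Lemma 3. A weak scalar signal.** If $I<\infty$, then as $h\to0$, uniformly over all laws of $\xi$ on $[-1,1]$,
$$\operatorname{MI}(\xi;h\xi+Z)=\tfrac12Ih^2\operatorname{Var}\xi+o(h^2).$$

*Proof.* The left side is $\int\operatorname{Ent}[p(z-h\xi)^2]\,dz$, where
$$\operatorname{Ent}[w]=\inf_{c>0}\mathbb E\big[w\log(w/c)-w+c\big].$$
For $0\le u\le1$ we have $u^2\log u^2-u^2+1\le3(1-u)^2$. Taking $c=\sup w$ bounds the integrand by three times the squared oscillation of $p$ on $[z-h,z+h]$. This is at most $12h^2p^*(z)^2$, where $p^*\in L^2$ is the Hardy–Littlewood maximal function of $p'$.

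At each point of differentiability of $p$, the integrand is $2h^2p'(z)^2\operatorname{Var}\xi+o(h^2)$, uniformly in the law. If $p(z)>0$, this is Taylor's formula. If $p(z)=0$, then $p'(z)=0$ and the oscillation bound applies. Dominated convergence, along any sequence of laws, finishes the proof. ∎

**Lemma 4. Spread-out signals.** Inequality (1) holds.

*Proof.* By continuity we may assume that the $x_k$ are distinct. Let $X^0=U\operatorname{diag}(\mathbf x)V'/n$, with $U,V$ independent $n\times r$ standard Gaussian matrices. Call $\sqrt t\,X^0+G/\sqrt n$, with $G$ standard Gaussian, an *observation of strength $t$*. Let $m_n(t)$ be its Bayes risk.

*Step 1: Gaussian noise.* We claim that
$$\liminf_nm_n(t)\ge t^{-1}\sum_kM(\sqrt t\,x_k).\tag{5}$$
By scaling, take $t=1$. Write the observation in its SVD as $Y^0=\sum_iy_ia_ib_i'$. The posterior mean is orthogonally equivariant, and $Y^0$ is fixed by each sign change $(a_i,b_i)\mapsto(-a_i,-b_i)$. So the posterior mean is a combination of the $a_ib_i'$, and
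$$m_n(1)\ge\mathbb E\Big[\|X^0\|_F^2-\sum_i(a_i'X^0b_i)^2\Big].\tag{6}$$

The nonzero eigenvalues of $\mathbf X^0$ tend to $\pm x_k$. Let $\psi_k^\pm$ be the corresponding unit eigenvectors. By (3) and the Woodbury identity, the spectral measure of $\mathbf Y^0$ at $\psi_k^\pm$ converges in probability to the measure with Stieltjes transform $1/(s(z)\mp x_k)$. That measure has no atom if $x_k\le1$. Otherwise its only atom is at $\pm(x_k+1/x_k)$, with mass $1-x_k^{-2}$.

Let $\mu_n$ be the sum of these $2r$ spectral measures, weighted by the absolute eigenvalues of $\mathbf X^0$. With $w_i=(a_i,b_i)/\sqrt2$, we have $|a_i'X^0b_i|\le w_i'|\mathbf X^0|w_i$. Hence the sum in (6) is at most the $\mu_n\otimes\mu_n$ mass of the closed set $\{(y,y):y\ge0\}$. By the portmanteau theorem, this is at most $\sum_k(x_k-1/x_k)_+^2+o_P(1)$. Fatou's lemma gives (5).

*Step 2: A bounded prior.* Obtain $X$ by clipping the entries of $U,V$ at $\pm a$ and rescaling them to variance one. Its singular values tend to $\mathbf x$, and $\max|\sqrt nX_{ij}|=O(n^{-1/2})$. Also $\mathbb E\|X-X^0\|_F^2\le\epsilon_a^2$ for all $n$, where $\epsilon_a\to0$ as $a\to\infty$.

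Let $n\,i_n(t)$ and $n\,i_n^0(t)$ be the mutual informations of $X$ and $X^0$ with their observations of strength $t$. Along $X_u=X^0+u(X-X^0)$, the derivative of mutual information in $u$ is
$$tn\,\mathbb E\big\langle X_u-\mathbb E[X_u\mid\text{observation}],\,X-X^0\big\rangle .$$
Thus $|i_n(t)-i_n^0(t)|=O(t\epsilon_a)$. The I-MMSE identity [21] says that $di_n^0/dt=m_n(t)/2$, and $m_n$ is nonincreasing.

*Step 3: Changing the noise.* Let $n\,j_n(h)$ be the information about $X$ in $Y=X+Z/\sqrt n$ together with an independent observation of strength $h$. Replace the entries of $Z$, one at a time, by $N(0,1/I)$ variables. Condition on all the other observations and apply Lemma 3 to both noise laws. Each replacement changes the information by $o(1/n)$, uniformly. Therefore $j_n(h)=i_n(I+h)+o(1)$ for each $h\ge0$.

By the I-MMSE identity conditional on $Y$, the Bayes risk given $Y$ is at least
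$$\frac2h\big(j_n(h)-j_n(0)\big)\ge m_n(I+h)-O(\epsilon_a/h)-o(1).$$
Use (5), and let $n\to\infty$, then $a\to\infty$, then $h\to0$. ∎

### B. Entrywise transformation of an arbitrary signal

Given a set $H$ of rows and a set $\tilde H$ of columns, list them first and write
$$X=\begin{pmatrix}A&B\\C&D\end{pmatrix}.\tag{7}$$
We call the position of $D$ the *inner block*, and the rest the *border*.

**Lemma 5. Reduction to a noisy border.** Let $g$ be admissible. There are sets $H,\tilde H$ of size at most $\log n$, independent of $Z$, and a matrix $T$ such that
$$T\approx X+Z^g/\sqrt n,\qquad Z^g_{ij}=\begin{cases}Z_{ij}&\text{on the border},\\ g(Z_{ij})&\text{on the inner block}.\end{cases}$$
A randomized rule computes $H,\tilde H,T$ from $Y$ with probability $1-o(1)$. Given the randomization, the inner block of $T$ is independent of the border noise.

*Proof. Step 1: The border.* The inner products of the rows of $X$ with the corresponding rows of $Z/\sqrt n$ have expected sum of squares $O(1/n)$. Combine this with Lemma 1(b). If $\delta=\delta_n\ge(\log n)^{-1/2}$ tends to zero slowly enough, then with probability $1-o(1)$,
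$$\max_i\big|\|Y_{i\cdot}\|^2-1-\|X_{i\cdot}\|^2\big|\le\delta^3,$$
and likewise for columns.

Draw $\tau$ uniformly from $[\delta,2\delta]$ and put $H=\{i:\|X_{i\cdot}\|^2>\tau\}$. Only $O(1/\delta)$ rows have squared norm above $\delta/2$. The probability that $\tau$ falls within $\delta^3$ of one of these squared norms is $O(\delta)$. So $H=\{i:\|Y_{i\cdot}\|^2-1>\tau\}$ with probability $1-o(1)$. Define $\tilde H$ in the same way. Every row and column of $D$ has squared norm at most $2\delta$.

*Step 2: Large inner entries.* Let $k_n=\lfloor\frac14\log_2(1/\delta)\rfloor$. For $0\le k\le k_n$, a *$k$-rectangle* is a product of at most $2^k\sqrt\delta\,n$ inner rows and at most as many inner columns. Let $e_k$ be the maximum of $\|D_Q\|_F^2$ over $k$-rectangles $Q$. This sequence is nondecreasing and bounded by $rK^2$. Draw $k$ uniformly from $\{0,\dots,k_n-1\}$. Then $e_{k+1}-e_k\approx0$.

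Let $\hat Q$ be a $k$-rectangle maximizing the sum of the $r$ largest squared singular values of $Y_Q$. By Lemma 1(c), $\|D_{\hat Q}\|_F^2\approx e_k$.

The *leverage* of a row or column of $D$ is the squared norm of the corresponding row of its left or right singular vector matrix. On each side the leverages sum to at most $r$. So the rows and columns of leverage above $r/(\sqrt\delta\,n)$ form a $0$-rectangle $Q^*$. Outside $Q^*$, Cauchy–Schwarz gives
$$nD_{ij}^2\le2r\sqrt\delta.\tag{8}$$
Since $Q^*\cup\hat Q$ lies in a $(k+1)$-rectangle,
$$\|D_{Q^*\setminus\hat Q}\|_F^2\le e_{k+1}-\|D_{\hat Q}\|_F^2\approx0.\tag{9}$$

*Step 3: The transformation.* Set $T_{ij}=Y_{ij}$ on the border and on $\hat Q$. Elsewhere set $T_{ij}=g(\sqrt nY_{ij})/\sqrt n$. On the whole inner block, write
$$g(\sqrt nY_{ij})/\sqrt n=D_{ij}+g(Z_{ij})/\sqrt n+\beta_{ij}+\Phi_{ij},$$
where $\beta$ is nonrandom given $\tau$, and the $\Phi_{ij}$ are independent and centered. Admissibility gives a constant $c$ with
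$$|\beta_{ij}|\le c|D_{ij}|\min\{1,\sqrt n|D_{ij}|\},\qquad|\Phi_{ij}|\le c|D_{ij}|.$$

By (8) and (9), the restriction of $\beta$ to the complement of $\hat Q$ has Frobenius norm $o_P(1)$. By independence,
$$\mathbb E\operatorname{tr}(\Phi\Phi')^2\le c^4\Big(\sum_i\|D_{i\cdot}\|^4+\sum_j\|D_{\cdot j}\|^4\Big)=O(\delta).$$
So $\Phi\approx0$, and setting a rectangle to zero at most doubles its norm. The remaining error is $(Z-g(Z))_{\hat Q}/\sqrt n$, which is negligible by Lemma 1(c). ∎

### C. Two denoisers

The first denoiser treats the border and the inner block together. With $\gamma=(1-s^{-2})_+$, define
$$M_J(s)=M(s)+2\gamma\big[J(1-\gamma+\gamma^2)-(1-\gamma)\big]_+ .\tag{10}$$

**Lemma 6. Joint denoising.** Let $g$ be admissible and let $\varepsilon>0$.

- (a) If $J=1/\nu-1\le1$, some rule has loss at most $\nu\sum_kM_J(x_k/\sqrt\nu)+\varepsilon+o_P(1)$.
- (b) For any $\nu$, some rule estimates $D$ with loss at most $\nu\sum_kM(d_k/\sqrt\nu)+\varepsilon+o_P(1)$, where the $d_k$ are the singular values of $D$.

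*Proof.* Divide $T$ and $X$ by $\sqrt\nu$. The noise variance is now $1/n$ on the inner block and $(1+J)/n$ on the border. Write the reduced SVD as $X=USV'$, with singular values $s_k\le K_1:=2+K/\sqrt\nu$. Fix a small $\zeta>0$. All estimates below are uniform over bounded vectors and over real $s,t$ with absolute values in $[1+\zeta,K_1]$.

*Step 1: A corrected eigenvalue equation.* Let $\Pi$ project $\mathbb R^{2n}$ onto the coordinates belonging to $H$ and $\tilde H$. The noise in the corner $H\times\tilde H$ is negligible, so
$$\mathbf T\approx\mathbf X+\mathbf W+\Xi+\Xi'.$$
Here $\mathbf W$ is the inner noise, and $\Xi=(1-\Pi)\Xi\Pi$ is the border noise, independent of $\mathbf W$. Let $P$ project onto $\mathcal F=\operatorname{range}\mathbf X+\operatorname{range}\Pi$. Second moment computations give
$$\Xi'\Xi\approx(1+J)\Pi,\qquad P\Xi\approx0 .$$

Let $R_s=(s+1/s-\mathbf W)^{-1}$, acting on the inner coordinates. For $a,b$ in $(1-\Pi)\mathcal F+\operatorname{range}\Xi$, Lemma 1(d) gives
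$$a'R_sb\approx\frac{a'b}s,\qquad a'R_sR_tb\approx\frac{a'b}{st-1}.$$
The second formula follows from the resolvent identity, with Cauchy's formula giving uniformity near $s=t$.

For $\psi\in\mathcal F$, define
$$\mathbf L(s)=s+\frac{1+J\Pi}s-\mathbf T,\qquad \phi_s(\psi)=\Pi\psi+R_s\big(s(1-\Pi)\psi+\Xi\psi\big).$$
The preceding formulas give $\Xi'\phi_s(\psi)\approx(1+J)\Pi\psi/s$, and
$$P\phi_s(\psi)\approx\psi,\qquad \mathbf L(s)\phi_s(\psi)\approx(s-\mathbf X)\psi,\tag{11}$$
$$\phi_s(\psi)'\phi_t(\chi)\approx\psi'\chi+\frac{\psi'(1+J\Pi)\chi}{st-1}.\tag{12}$$
For a vector $(a,b)\in\mathbb R^{2n}$, write $(a,b)^\dagger=(a,-b)$. The block structure gives $\phi_s(\psi)^\dagger=\phi_{-s}(\psi^\dagger)$.

*Step 2: Estimates whose losses can be compared from the data.* The errors in (11) vanish along every sequence of signals. So there is a sequence $\eta_n\to0$, not depending on $X$, that bounds them for $\|\psi\|\le2$ with probability $1-o(1)$. Call $(s,\phi)$ a *test pair* if $\|\phi\|\le1$ and $\|\mathbf L(s)\phi\|\le\eta_n$.

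For a test pair, the inner coordinates of $\mathbf L(s)\phi\approx0$ show that
$$\phi\approx\phi_s(\psi),\qquad\text{where }\ \psi=\Pi\phi+(1-\Pi)\mathbf X\phi/s\in\mathcal F .$$
By (11), $\mathbf X\psi\approx s\psi$. Using (12), we obtain, uniformly over test pairs $(s,\phi)$ and $(t,\tilde\phi)$,
$$\phi'\mathbf X\tilde\phi\approx\frac{(st-1)\phi'\tilde\phi-J\phi'\Pi\tilde\phi}{s},\qquad \Pi\mathbf X\phi\approx s\Pi\phi,\qquad\Pi\mathbf X\Pi\approx\Pi\mathbf T\Pi.\tag{13}$$
All the right sides are observable.

A *candidate vector* is a linear combination of at most $2r$ vectors from test pairs and one vector of norm at most one in $\operatorname{range}\Pi$, with coefficients bounded by a large constant $c_1$. A *candidate estimate* is $\sum_{k\le r}a_kb_k'$, where all $(a_k,0)$ and $(0,b_k)$ are candidate vectors.

By (13), the quantity $\|\hat X\|_F^2-2\langle\hat X,X\rangle$ can be estimated with error $o_P(1)$, uniformly over this compactly parametrized family. Our rule minimizes that estimate. It remains to exhibit one candidate with small loss.

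*Step 3: A good candidate.* Call $k$ *active* if $s_k\ge1+\zeta$. Let $\Gamma$ be diagonal, with $\gamma_k=1-s_k^{-2}$ for active $k$ and $\gamma_k=0$ otherwise. With $\Pi_H,\Pi_{\tilde H}$ the coordinate projections in $\mathbb R^n$, put
$$\Lambda=U'\Pi_HU,\qquad\tilde\Lambda=V'\Pi_{\tilde H}V .$$
Both lie between $0$ and $1$ in the positive semidefinite order.

For active $k$, write $\phi_{s_k}((u_k,v_k))=(u_k+w_k,\ v_k+\tilde w_k)$. After normalization, this vector and its $\dagger$-image give test pairs at $s_k$ and $-s_k$, with probability $1-o(1)$. By (11), $(w_k,0)$ and $(0,\tilde w_k)$ are asymptotically orthogonal to $\mathcal F$. Apply (12) at $(s_k,s_l)$ and $(s_k,-s_l)$, and average. This yields
$$w_k'w_l\approx N_{kl}:=\frac{(1+J\Lambda)_{kl}+s_ks_l(1+J\tilde\Lambda)_{kl}}{s_k^2s_l^2-1}.\tag{14}$$
Expanding the denominator in a geometric series writes $N$ as a sum of diagonal congruences of the active blocks of $1+J\Lambda$ and $1+J\tilde\Lambda$. In particular, $N\succeq\min\{1,1+J\}/K_1^2$.

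Let $P_1$ project onto the span of $\operatorname{range}\Pi_H$ and the active vectors $u_k+w_k$. Define $P_2$ similarly on the right. The lower bound on $N$ keeps all coefficients bounded. So, for $c_1$ large enough, $P_1XP_2$ is a candidate with probability $1-o(1)$. Its loss is
$$\operatorname{tr}S^2-\operatorname{tr}(S\Theta S\tilde\Theta),\qquad\Theta=U'P_1U,\quad\tilde\Theta=V'P_2V.\tag{15}$$

*Step 4: Its loss.* Let $\bar U$ have columns $\Pi_Hu_k+\gamma_k(1-\Pi_H)(u_k+w_k)$, with the second term absent for inactive $k$. These columns lie in the range of $P_1$. Therefore (14) gives
$$\Theta\succeq1-(U-\bar U)'(U-\bar U)\approx\Delta-J\Omega,$$
where
$$\Delta=\Gamma+(1-\Gamma)\Lambda(1-\Gamma),\qquad\Omega_{kl}=\gamma_k\gamma_l\,\frac{\Lambda_{kl}+s_ks_l\tilde\Lambda_{kl}}{s_k^2s_l^2-1},$$
and $\Omega_{kl}=0$ unless both indices are active. Define $\tilde\Delta,\tilde\Omega$ by exchanging $\Lambda$ and $\tilde\Lambda$.

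The same geometric series, together with $0\preceq\Lambda,\tilde\Lambda\preceq1$, shows that
$$0\preceq\Omega,\tilde\Omega\preceq\Gamma(1-\Gamma),\qquad\Gamma\preceq\Delta,\tilde\Delta\preceq1-\Gamma+\Gamma^2 .$$
If $J<0$, we may replace it by $0$ in the lower bounds on $\Theta,\tilde\Theta$. For $0\le J\le1$, those lower bounds are positive semidefinite.

Put $\lambda_k=\Lambda_{kk}+\tilde\Lambda_{kk}\in[0,2]$. Then $\Omega_{kk}+\tilde\Omega_{kk}=\gamma_k(1-\gamma_k)\lambda_k$. The trace of a product of two positive semidefinite matrices is nonnegative, so up to $o_P(1)$,
$$\begin{aligned}\operatorname{tr}(S\Theta S\tilde\Theta)&\ge\operatorname{tr}(S\Delta S\tilde\Delta)-J\operatorname{tr}(S\Delta S\tilde\Omega)-J\operatorname{tr}(S\Omega S\tilde\Delta)\\&\ge\sum_ks_k^2\Big\{\gamma_k^2+\lambda_k\gamma_k(1-\gamma_k)\big[(1-\gamma_k)-J(1-\gamma_k+\gamma_k^2)\big]\Big\}.\end{aligned}$$

An active index has $s_k^2(1-\gamma_k)=1$, so it contributes at most $M_J(s_k)$ to (15). An inactive index contributes $s_k^2\le M(s_k)+4\zeta^2$. Taking $\zeta$ small and undoing the scaling proves (a).

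For (b), apply the same argument to the inner block alone, with $\Pi=0$. Then $J$ never appears. ∎

The second denoiser treats the border separately.

**Lemma 7. Separate denoising.** Some denoiser guarantees $\frac12(\alpha+\sqrt{1+\alpha^2})\|X\|_*$. If $I=\infty$, it can be chosen also to guarantee $\operatorname{rank}(X)$.

*Proof.* Use the blocks (7). Estimate $A$ by the corresponding block of $Y$, with loss $o_P(1)$. Estimate $D$ by Lemma 6(b).

Let $P_L,P_R$ project onto the top $r$ left and right singular vectors of the inner block $T_D$ of $T$. By Weyl's inequality and Lemma 1(a),
$$\|D(1-P_R)\|\le2\|T_D-D\|\le5\sqrt\nu\tag{16}$$
with probability $1-o(1)$. Put $B_0=B(1-P_R)$ and $C_0=(1-P_L)C$.

Write $Y_B=B+E$ for the observed block at $B$, and set
$$Y_0=Y_B(1-P_R),\qquad\hat\Sigma=(Y_0Y_0'-1)_+,\qquad\hat B=Y_BP_R+\hat\Sigma(1+\hat\Sigma)^{-1}Y_0 .$$
The matrix $E$ has at most $\log n$ rows and is independent of $P_R$. Hence $EP_R$, $B_0E'$ and $EE'-1$ all have Frobenius norm $O_P(n^{-1/3})$. So does $\hat\Sigma-\Sigma$, where $\Sigma=B_0B_0'$. Up to $o_P(1)$ in Frobenius norm,
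$$\hat B-B=-(1+\Sigma)^{-1}B_0+\Sigma(1+\Sigma)^{-1}E .$$
The loss is therefore $\operatorname{tr}\Sigma(1+\Sigma)^{-1}+o_P(1)$.

Treat $C$ in the same way. Let $t_j$ run over the nonzero singular values of both $B_0$ and $C_0$. The total loss is at most
$$\nu\sum_kM(d_k/\sqrt\nu)+\sum_j\frac{t_j^2}{1+t_j^2}+\varepsilon+o_P(1).\tag{17}$$

*The nuclear norm bound.* Put $a=\kappa\sqrt\nu$. Since $M(s)\le\kappa s$ and $t^2/(1+t^2)\le t/2$, the two sums in (17) total at most
$$a\|D\|_*+\tfrac12\|B\|_*+\tfrac12\|C\|_*=\Big\langle X,\begin{pmatrix}0&O_B/2\\O_C/2&aO_D\end{pmatrix}\Big\rangle,$$
where $O_B,O_C,O_D$ are the polar factors. The block matrix has norm at most that of $\begin{pmatrix}0&1/2\\1/2&a\end{pmatrix}$, which is $\frac12(a+\sqrt{1+a^2})$. Let $\nu\to1/I$.

*The rank bound.* Let $I=\infty$ and fix $t>0$. Suppose that $q_1$ singular values of $B_0$ and $q_2$ of $C_0$ exceed $t$. Compressing $X$ to the corresponding singular vectors gives a square matrix of order $q_1+q_2$,
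$$\begin{pmatrix}A_1&B_1\\C_1&D_1\end{pmatrix}.$$
Here $B_1$ and $C_1$ are square and diagonal, with entries above $t$. Also $\|A_1\|\le K$, and $\|D_1\|\le5\sqrt\nu$ by (16).

With $D_1$ replaced by zero, this matrix has an inverse of norm at most $1/t+K/t^2$. Choose $\nu$ so small that $5\sqrt\nu\,(1/t+K/t^2)<1$. The compression is then invertible, so $q_1+q_2\le\operatorname{rank}(X)$. The sums in (17) total at most
$$2r\nu+\operatorname{rank}(X)+2rt^2 .$$
Take $t$, and then $\nu$, small. ∎

### D. Proofs of the theorems

*Proof of Theorem 1.* Lemma 2 gives the lower bounds. By (10), $M_J\le2+2J_+$. Applying Lemma 6(a) with $\nu\to1$ gives the guarantee $2\operatorname{rank}(X)$ for every $F$. Lemma 7 gives $\operatorname{rank}(X)$ when $I=\infty$. ∎

*Proof of Theorem 2.* Lemma 2 gives $C(F)\ge1/2$. For $I<\infty$, Lemma 4 with $r=1$ and $x_1^2=3/(2I)$ gives $C(F)\ge\kappa/\sqrt I$. With Lemma 7, this proves parts 2 and 3.

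For part 1, use Lemma 6(a) with $\nu\to1/I$, so that $J\le1/2$. Since $M_J$ is nondecreasing in $J$, it suffices to show that $M_{1/2}(s)\le\kappa s$. This is clear for $s\le1$. For $s>1$,
$$M_{1/2}(s)=\max\{1+\gamma,\ 1+\gamma^2+\gamma^3\},\qquad s^{-2}=1-\gamma .$$
The first expression satisfies $(1-\gamma)(1+\gamma)^2\le32/27$, with equality at $\gamma=1/3$.

The second expression can be the larger one only if $\gamma\ge1/2$. On $[1/2,1]$, convexity gives $1+\gamma^2+\gamma^3\le(13\gamma-1)/4$. Also
$$(1-\gamma)(1+\gamma^2+\gamma^3)=1-\gamma+\gamma^2(1-\gamma^2)\le\tfrac54-\gamma .$$
Multiplying these bounds,
$$(1-\gamma)(1+\gamma^2+\gamma^3)^2\le\frac{(5-4\gamma)(13\gamma-1)}{16}\le\frac{3721}{3328}<\frac{32}{27}.\qquad∎$$

*Proof of Theorem 3.* The lower bound is Lemma 4. If $I\le2$, Lemma 6(a) with $\nu\to1/I$ gives the guarantee
$$I^{-1}\sum_kM_{I-1}(\sqrt I\,x_k),$$
which is continuous in $\mathbf x$. When $s=\sqrt I\,x_k>1$, the hypothesis gives $I-1\le s^{-2}=1-\gamma$. The extra term in (10) then vanishes, as it does for $s\le1$.

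If $I>2$, the hypothesis implies $\sqrt I\,x_1<1$, and $\hat X=0$ attains (1). ∎

## VI. Conclusion

For square matrices of fixed rank, the guarantee $3r$ of optimal hard thresholding can be improved by a factor of exactly $3/2$ when the noise has finite Fisher information, and exactly $3$ otherwise. The nuclear norm constant $\sqrt3$ can never be improved below $1/2$, and that value is reached whenever the Fisher information is infinite.

We have not determined $C(F)$ exactly for $3/2<I<\infty$, nor treated rectangular matrices. The limit $n\to\infty$ is taken with $F$, $r$ and $K$ fixed, and we give no rates. Our denoisers search over submatrices, so we make no claim about what is attainable in polynomial time.
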